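# Multi-Modal Learning MPC: Arbitrarily Slow Regret Growth for Summable Modes and for Regular Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Modal Learning Model Predictive Control (MM-LMPC) runs one learning controller for each route of a repeated task and lets a bandit rule choose among them. Hashimoto, Hashimoto, and Kishida proved $O(\log T)$ regret after $T$ executions for its hard-constrained design. They assume consistent classification and summable cost gaps in every mode. Their benchmark is the best limiting cost of the modes, which may exceed the optimum.

We change the selection rule and add two controllers with the same prediction horizon. For any prescribed nondecreasing $g\to\infty$, the regret is then at most $g(T)+O(1)$ if one best mode has summable gaps. This holds for the hard and soft designs and for any classifier. Summability need not be assumed if the data are real analytic and nondegenerate at the target, and the limit trajectories satisfy a constraint qualification. In that case the bound also holds against the global optimum, provided that an optimal trajectory is connected to an initial one through trajectories satisfying the qualification. Finally, no scheme that learns only through its finite-horizon problems has bounded regret on all instances of the original theorem, and the qualification cannot be omitted.

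**Index Terms:** Model predictive control, iterative tasks, regret, Łojasiewicz inequality.

## I. Introduction

Learning Model Predictive Control (LMPC) builds the terminal set and terminal cost of a short-horizon problem from earlier executions of a task [2]. Its cost never increases from one execution to the next, but in a nonconvex task it may settle on a poor route.

Hashimoto, Hashimoto, and Kishida [1] address this by keeping one LMPC controller per route, or *mode*, and selecting modes by a lower confidence bound (LCB) rule. Their Theorem 4 bounds the regret by $O(\log T)$. It leaves three questions open. The costs are noiseless, so it is unclear whether logarithmic growth is needed. Summability of the cost gaps is assumed rather than derived from the system. And the benchmark is a limit of LMPC itself, so small regret does not imply near-optimal control.

We keep the mode-specific controllers of [1] and add two more. A *refining* controller improves the best stored trajectory and accepts only improvements above a shrinking tolerance. A *probing* controller modifies a stored trajectory on one prediction window. A meta-controller gives every controller a regret budget derived from a function $g$, which may diverge as slowly as the designer wishes.

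The results are as follows.

1. If one best mode has summable gaps, the regret is at most $g(T)+O(1)$ (Theorem 4(i)). This includes every instance of [1, Theorem 4], with the same benchmark. It also covers the soft design and inconsistent classifiers.
2. The same bound holds without summability for analytic problems that are nondegenerate at the target and satisfy a linear independence constraint qualification (LICQ) at the refining controller's limit trajectories (Theorem 4(ii)). These limits need not be isolated or satisfy a second-order condition.
3. For such analytic data, the benchmark can be the global optimum if all optimal trajectories satisfy LICQ and one is connected to an initial trajectory within the set where LICQ holds (Corollary 1).
4. Among schemes that learn only through their finite-horizon problems, none has bounded regret on all instances of item 1. Without LICQ, their regret on an analytic problem can be nearly linear (Theorem 5).

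The additive constants depend on $g$ and on the instance. For items 2 and 3 we do not estimate them. As in [1], the system is deterministic and the finite-horizon problems are solved exactly.

**Related work:**

*Convergence of LMPC:* Rosolia et al. [3] proved that a fixed point of LMPC for a constrained linear-quadratic problem is optimal under LICQ on segments of length $N-1$, where $N$ is the horizon. We use the nonlinear form of their condition and a quantitative version of their matching of multipliers on overlapping windows. Sampling-based variants of LMPC appear in [4], [5]. Retaining a feasible plan as a fallback is standard in suboptimal MPC [6], and shrinking a tolerance after an unsuccessful sweep is standard in direct search [7].

*Exploration:* Cowan and Katehakis [8] obtained almost-sure regret of arbitrarily slow growth for stationary bandits. Our index is a deterministic form of the optimistic estimate in regret balancing [9]. Bandits whose arms improve with use are studied in [10], mainly under concavity, which we do not assume. Our lower bound follows the alternative-instance principle of Lai and Robbins [11].

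*Rates in nonconvex optimization:* Rates derived from Łojasiewicz inequalities are classical [12] and have been used for MPC solvers [13]. Overlapping-window methods are analyzed under second-order conditions in [14]. We apply the infinite-dimensional inequality of [15] to the infinite-horizon Lagrangian.

## II. Problem Formulation

Consider
$$x_{t+1}=f(x_t,u_t),\qquad x_0=x_S,\qquad x_t\in\mathcal X\subset\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^{n_u},\tag{1}$$
with the target at the origin. Write $w_t=(x_t,u_t)$ and $z=(w_t)_{t\ge0}$. For a stage cost $h$, set
$$q_t(z)=\sum_{s\ge t}h(w_s),\qquad J(z)=q_0(z).$$
Let $\mathcal Z$ be the set of trajectories that satisfy (1) and have finite cost. The task is to minimize $J$ on $\mathcal Z$. A trajectory that ends at the target in finite time is padded with zeros.

**Assumption 1.** The sets $\mathcal X,\mathcal U$ are compact and contain the origin. The functions $f,h$ are continuous and vanish at $(0,0)$, and $h$ is positive elsewhere on $\mathcal X\times\mathcal U$.

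**Assumption 2.** A finite nonempty initial dataset $\mathcal D_0\subset\mathcal Z$ is given.

Every $z\in\mathcal Z$ then satisfies $w_t\to0$, and we put $x_\infty=0$ and $q_\infty=0$. Let $\bar c$ be the largest cost in $\mathcal D_0$. If $c_j$ is the cost of the $j$-th execution, the regret against a level $c$ is
$$R_T(c)=\sum_{j=1}^T(c_j-c).$$

## III. Review of Multi-Modal LMPC

Fix a horizon $N\ge2$. A finite sequence is *admissible* if it obeys the dynamics and constraints. Let $W(x,y)$ be the least cost of an admissible $N$-step sequence from $x$ to $y$, with $W=\infty$ if there is none.

Number the stored trajectories $z^1,z^2,\dots$ in order of storage. At state $x$, the controller of mode $m\in\{1,\dots,M\}$ solves
$$V(x)=\min_{i,\ 0\le s\le\infty}\big\{W(x,x^i_s)+q_s(z^i)+\psi_{i,m}\big\}\tag{2}$$
and applies the first input of a minimizer. The penalties $\psi_{i,m}\in[0,\infty]$ are fixed during an execution and vanish for at least one $i$.

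In the *hard* design, the penalty is $0$ for trajectories classified into mode $m$ and $\infty$ otherwise. In the *soft* design, it is a membership penalty minus its minimum over $i$. We impose nothing further on the penalties.

Let $c_{m,k}$ be the cost of the $k$-th execution of mode $m$, and define
$$c^*=\inf_{m,k}c_{m,k}.$$
Theorem 4 of [1] concerns the hard design when every execution is classified into the mode that generated it. Then $c_{m,k}$ decreases to a limit $c_m^*$, and $c^*=\min_m c_m^*$. With fixed tie-breaking in (2), these sequences do not depend on the order in which modes are selected. Assuming $\sum_k(c_{m,k}-c_m^*)<\infty$ for every $m$, that theorem gives
$$R_T(c^*)\le\sum_{m:\,c_m^*>c^*}\frac{4\kappa^2}{c_m^*-c^*}\log T+C.\tag{3}$$
Its rule minimizes $\hat c_m-\kappa\sqrt{\log j/\max\{1,n_m\}}$, where $\hat c_m$ is the best cost of mode $m$ and $n_m$ is its selection count.

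The order in (3) is attained whenever some $c_m^*>c^*$. Indeed, the most frequent mode up to $T$ is last selected at a time $\tau\ge T/M$, and for large $T$ its index at $\tau$ is at least $-1$. All indices are then at least $-1$, which forces $n_m\ge\kappa^2\log(T/M)/(\bar c+1)^2$ for every $m$. Slower growth therefore requires a different rule.

The paper [1] also lets modes appear during finitely many initial iterations. Restarting the scheme below at each such event, with the memory retained, covers that case at an additive constant cost. We therefore keep $M$ fixed.

## IV. Proposed Methodology

The meta-controller chooses among $M+2$ *arms*: the $M$ modes, the refining controller $\mathrm R$, and the probing controller $\mathrm P$. Every execution is stored. Trajectories generated by $\mathrm R$ or $\mathrm P$ receive penalty $\infty$ in all modes, so the modes operate exactly as in Section III.

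Choose a nondecreasing function $g\ge0$ with $g(j)\to\infty$, and set
$$\beta_j=\frac{g(j)}{2M+2}.$$

### A. Refining Controller

This controller has a tolerance $\varepsilon$, initially $1$. During an execution it keeps a *plan*, which is an admissible continuation from the current state. The first plan is a cheapest stored trajectory.

At each time $t$ it solves (2) with all stored trajectories and zero penalties. If
$$V(x_t)\le(\text{remaining cost of the plan})-\varepsilon,$$
it replaces the plan by the optimal $N$-step sequence followed by the corresponding stored tail. It then applies the first input of the plan. An execution without any replacement is *stalled*, and $\varepsilon$ is halved after it.

A stalled execution reproduces a stored trajectory $z$. This trajectory is **$\varepsilon$-stationary**, meaning that
$$q_t(z)\le\min\{W(x_t,x_{t+N})+q_{t+N}(z),\ W(x_t,0)\}+\varepsilon\quad\text{for all }t.\tag{4}$$

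### B. Probing Controller

Fix a list of triples $(i,t,\mathbf r)\in\mathbb N_{\ge1}\times\mathbb N_{\ge0}\times\mathbb Q^{Nn_u}$ in which every triple occurs infinitely often. When selected at iteration $j$, the controller takes the next triple.

If $z^i$ has been stored and $J(z^i)\le\bar c+\beta_j$, it follows $z^i$ until time $t$. It next applies an input sequence nearest to $\mathbf r$ among the admissible $N$-step sequences from $x_t^i$ to $x_{t+N}^i$, and then follows $z^i$ again. Otherwise it replays a member of $\mathcal D_0$.

### C. Meta-Controller

Suppose that arm $a$ has been selected $n_a$ times before iteration $j$, with costs $c_{a,1},\dots,c_{a,n_a}$. Its index is
$$I_a(j)=\frac1{n_a}\Big(\sum_{k=1}^{n_a}c_{a,k}-\beta_j\Big),\tag{5}$$
with $I_a(j)=-\infty$ if $n_a=0$.

### D. Overall Procedure

**Algorithm 1.** For $j=1,2,\dots$:

1. Select an arm minimizing (5).
2. Execute the task from $x_S$ with that arm.
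3. Store the trajectory, and update the arm's statistics and the mode penalties.

Every optimization problem in the algorithm has horizon $N$, starts at the current state, and ends at a stored state or the target.

## V. Theoretical Analysis

We first prove feasibility and a budget inequality. We then bound the limiting cost, show that the refining controller approaches it at a summable rate, and deduce the regret bounds. Put $c_{\max}=\bar c+N\max_{\mathcal X\times\mathcal U}h$.

**Theorem 1 (Feasibility and Convergence to the Target).** *Under Assumptions 1 and 2, all problems in Algorithm 1 are solvable, and every execution belongs to $\mathcal Z$. Its cost is at most $\bar c$ for the modes and for $\mathrm R$, and at most $c_{\max}+\beta_j$ for $\mathrm P$.*

*Proof.* We use induction on $j$. For each stored trajectory, the set $\{(x_s^i,q_s(z^i)):s\le\infty\}$ is compact. Hence the minimum in (2) is attained when it is finite.

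For a mode, a trajectory with zero penalty gives $V(x_S)\le\bar c$. Shifting the minimizer and appending the next stored input gives $V(x_{t+1})\le V(x_t)-h(w_t)$. Summing proves the claim.

For $\mathrm R$, the next $N$ steps of the plan are always feasible for (2). The incurred cost plus the remaining planned cost starts at no more than $\bar c$ and falls by at least $\varepsilon$ at each replacement. So there are finitely many replacements, and the cost is at most $\bar c$.

For $\mathrm P$, the set of connecting sequences is compact and contains the stored one. Replacing $N$ stages adds at most $N\max h$. ∎

We do not claim Lyapunov stability for the two added controllers.

**Lemma 1 (Regret Budget).** *Suppose Assumptions 1 and 2 hold.*

*(i) Every arm is selected infinitely often.*

*(ii) Let $c,K\ge0$, and suppose that some arm $a^\circ$ satisfies $\sum_{k\le\ell}(c_{a^\circ,k}-c)\le K$ for all $\ell$. With $j_K=\min\{j:\beta_j\ge K\}$,*
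$$R_T(c)\le g(T)+(M+j_K)(c_{\max}+K)\qquad\text{for all }T.\tag{6}$$

*Proof.* (i) Each arm is selected once in the first $M+2$ iterations. If an arm is selected only $\ell$ times in total, its index is eventually a constant minus $\beta_j/\ell$. An arm selected infinitely often eventually has index at least $-\beta_j/(2\ell)$. Since $\beta_j\to\infty$, the second arm cannot keep minimizing (5), a contradiction.

(ii) Put $E_a(\ell)=\sum_{k\le\ell}(c_{a,k}-c)$, so that $I_a(j)-c=(E_a(n_a)-\beta_j)/n_a$ when $n_a>0$. For $j\ge j_K$ we have $I_{a^\circ}(j)\le c$. The selected arm therefore has $E_a\le\beta_j$ before its execution, and $E_a\le2\beta_j+c_{\max}$ after it.

Apply this at the last selection up to $T$ of each of the $M+1$ arms other than $a^\circ$. Arms whose last selection precedes $j_K$ contribute at most $(j_K-1)(c_{\max}+K)$ together. Arm $a^\circ$ contributes at most $K$. Adding these bounds gives (6). ∎

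To dispense with summability, we now add structure.

**Assumption 3 (Analytic Data, Nondegenerate Target).**

- The functions $f,h$ are real analytic on a neighborhood of $\mathcal X\times\mathcal U$.
- Each of $\mathcal X,\mathcal U$ is defined by finitely many inequalities $\gamma\le0$, where $\gamma$ is real analytic and $\gamma(0)<0$.
- We have $\nabla^2h(0)\succ0$, and the linearization $(A,B)$ of $f$ at the origin satisfies $\operatorname{rank}[B,AB,\dots,A^{N-2}B]=n$.

By compactness there are $\mu,C>0$ such that, on $\mathcal X\times\mathcal U$,
$$\mu|w|^2\le h(w)\le C|w|^2,\qquad|\nabla h(w)|\le C|w|.\tag{7}$$
Thus $\mathcal Z$ is a closed subset of $\ell^2$, and $J$ is continuous on it. We write $\|\cdot\|$ for the $\ell^2$ norm and use its topology on $\mathcal Z$.

The *free variables* of a segment $S=[t,t+\ell]$ are $u_t,\dots,u_{t+\ell-1}$ and $x_{t+1},\dots,x_{t+\ell-1}$. Its *constraints* are the dynamics at times $t,\dots,t+\ell-1$ and the inequalities on its free variables. These variables occur in no other constraints. We call $S_t=[t,t+N]$ a *window*.

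A trajectory $z\in\mathcal Z$ is **regular** if LICQ holds on every segment of length $N-1$ or $N$. That is, the gradients of the segment's dynamics equations and active inequalities, with respect to its free variables, are linearly independent.

Fix a regular $\bar z$. Since $\bar w_t\to0$, only finitely many inequalities on $u_0,x_1,u_1,\dots$ are active at $\bar z$. Replace each of them by an equation $\gamma+\sigma^2=0$ with its own slack $\sigma$. We use the following notation.

- $v=(z,\sigma)$ with $x_0$ fixed, and $\bar v=(\bar z,0)$.
- $G(v)=0$ collects the dynamics and the slack equations.
- $v_S$ consists of the free variables and slacks of $S$, and $G_S$ consists of its equations.
- $D_S=\partial G_S/\partial v_S$.

**Lemma 2 (Uniform Correction).** *Under Assumptions 1 and 3, let $\bar z$ be regular. There are $\delta,C>0$ such that the following hold whenever $\|v-\bar v\|_\infty\le\delta$ and $S$ has length $N-1$ or $N$.*

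*(i) $|\lambda|\le C|D_S(v)^\top\lambda|$ for all $\lambda$.*

*(ii) Changing $v_S$ by at most $C|G_S(v)|$ achieves $G_S=0$ and all constraints of $S$.*

*Moreover, every $z\in\mathcal Z$ with $\|z-\bar z\|_\infty\le\delta$ is regular.*

*Proof.* The inequalities inactive at $\bar z$ have a uniform margin, so they hold on a sup-norm ball about $\bar v$. On a small such ball, the first two derivatives of $G_S$ are bounded uniformly in $S$.

Each $D_S(\bar v)$ has full row rank. As $S$ moves to infinity, this matrix converges to that of the linearized dynamics at the origin. A vector in the left kernel of the limit satisfies $B^\top\lambda_s=0$ and $\lambda_{s-1}=A^\top\lambda_s$, so it vanishes by the rank condition. The smallest singular values are therefore bounded below uniformly in $S$. This proves (i) on a smaller ball.

For (ii), shrink $\delta$ again, noting that $|G_S(v)|\le C\delta$. Let $D^+$ be the pseudoinverse of $D_S(v)$. The map $y\mapsto y-G_S(v+D^+y)$ sends $0$ to $-G_S(v)$, and its derivative has norm at most $C|y|$. It is thus a contraction of the ball of radius $2|G_S(v)|$. Its fixed point gives the correction.

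The last assertion follows from (i) at $v=(z,0)$. There the slack columns vanish, and the rows include all inequalities active at $z$. ∎

Let $c_\infty$ be the infimum of the costs of all trajectories ever stored. Let $J^*$ be the infimum of $J$ over those connected components of the set of regular trajectories that meet $\mathcal D_0$, with $J^*=\infty$ if there are none. The number $J^*$ does not depend on the run of the algorithm.

**Theorem 2 (Asymptotic Performance).** *Under Assumptions 1 and 2, the sequence $c_{\mathrm R,k}$ decreases to $c_\infty\le c^*$. If Assumption 3 also holds, then $c_\infty\le J^*$.*

*Proof.* An execution of $\mathrm R$ costs no more than any trajectory stored before it. Together with Lemma 1(i), this gives the first claim.

Let $\mathcal C\subset\mathcal Z$ be the closure of the set of all stored trajectories. Then $J\ge c_\infty$ on $\mathcal C$.

*Step 1: one window.* Suppose that $z\in\mathcal C$, and that a regular $z'$ differs from $z$ only in the free variables of $S_t$. We show that $z'\in\mathcal C$.

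Take stored trajectories $z^{i_\nu}\to z$, and let $\mathbf u'$ be the inputs of $z'$ on $S_t$. By Lemma 2(ii) at $z'$, for large $\nu$ there are admissible input sequences $\mathbf u^\nu\to\mathbf u'$ that connect $x_t^{i_\nu}$ to $x_{t+N}^{i_\nu}$.

Choose rational $\mathbf r^\nu\to\mathbf u'$. Each triple $(i_\nu,t,\mathbf r^\nu)$ is eventually carried out, because it recurs in the list, $\mathrm P$ is selected infinitely often, and $\beta_j\to\infty$. The applied inputs are at least as close to $\mathbf r^\nu$ as $\mathbf u^\nu$ is, so they converge to $\mathbf u'$. The resulting stored trajectories converge to $z'$.

*Step 2: a neighborhood.* Let $\bar z\in\mathcal C$ be regular, and let $z\in\mathcal Z$ be sufficiently close to it. Define $y^t$ to follow $z$ up to $x_t$ and to follow $\bar z$ from $\bar x_{t+N-1}$ on. Connect the two parts using Lemma 2(ii) on $[t,t+N-1]$. The connecting part differs from $\bar z$ by at most $C|x_t-\bar x_t|$.

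Each $y^t$ is regular by Lemma 2, and $y^0=\bar z$. The trajectories $y^t$ and $y^{t+1}$ differ only in the free variables of $S_t$. By Step 1 and induction, every $y^t$ lies in $\mathcal C$. Since
$$\|y^t-z\|^2\le C\sum_{s\ge t}|w_s-\bar w_s|^2\to0,$$
we obtain $z\in\mathcal C$.

The regular members of $\mathcal C$ thus form an open and closed subset of the set of regular trajectories. This subset contains every component that meets $\mathcal D_0$, so $c_\infty\le J^*$. ∎

The next two lemmas turn the local test (4) into a bound on the total cost.

**Lemma 3 (Tail Decay).** *Under Assumptions 1 and 3, there is $\Gamma>1$ such that every $\varepsilon$-stationary $z$ with $J(z)\le\bar c$ satisfies*
$$q_t(z)\le\bar c\,e^{-t/\Gamma}+\varepsilon\qquad\text{for all }t.\tag{8}$$

*Proof.* By the rank condition and the implicit function theorem, every small $x$ can be steered to $0$ in $N$ steps with states and inputs of size $O(|x|)$. Hence $W(x,0)\le C|x|^2$ for $|x|\le\delta$.

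If $|x_t|\le\delta$, then (4) and (7) give $q_t\le\Gamma h(w_t)+\varepsilon$ for a suitable $\Gamma$. If $|x_t|>\delta$, the same holds after enlarging $\Gamma$, because $q_t\le\bar c$ and $h(w_t)\ge\mu\delta^2$. Therefore $q_{t+1}-\varepsilon\le(1-1/\Gamma)(q_t-\varepsilon)$, which gives (8). ∎

We use the Hilbert-space case of the Łojasiewicz–Simon inequality [15, Theorem 1].

> Let $\mathcal L$ be real analytic near a point $\bar y$ of a real Hilbert space. Suppose that $\nabla\mathcal L(\bar y)=0$ and that $\nabla^2\mathcal L(\bar y)$ is Fredholm of index zero. Then there are $\theta\in[1/2,1)$ and $C$ such that $|\mathcal L(y)-\mathcal L(\bar y)|^\theta\le C\|\nabla\mathcal L(y)\|$ for all $y$ near $\bar y$.

**Lemma 4 (Cost Error Bound).** *Suppose Assumptions 1 and 3 hold. Let $\bar z$ be regular and a limit of $\varepsilon_\nu$-stationary trajectories of cost at most $\bar c$, where $\varepsilon_\nu\downarrow0$. Then there are $\delta,C>0$ and $\alpha\in(1/2,1)$ such that*
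$$|J(z)-J(\bar z)|\le C\varepsilon^\alpha\tag{9}$$
*for every $\varepsilon$-stationary $z$ with $J(z)\le\bar c$, $\|z-\bar z\|<\delta$, and $0<\varepsilon<\delta$.*

*Proof.* For $z\in\mathcal Z$ near $\bar z$, set each slack equal to $\sqrt{-\gamma}$. Then $G(v)=0$, and $v$ depends continuously on $z$. Constants below do not depend on $t$, $z$, or $\varepsilon$.

*Step 1: window multipliers.* With $D=D_{S_t}(v)$, define
$$d_t=\nabla_{v_{S_t}}J,\qquad\lambda^t=-(DD^\top)^{-1}Dd_t,\qquad\pi_t=d_t+D^\top\lambda^t.$$
The vector $\pi_t$ is the orthogonal projection of $d_t$ onto $\ker D$. By (7) and Lemma 2(i),
$$|\lambda^t|^2+|\pi_t|^2\le C\sum_{s=t}^{t+N-1}|w_s|^2.\tag{10}$$

Now let $z$ be as in the statement. If $\pi_t\ne0$, move $v_{S_t}$ by $-\sqrt\varepsilon\,\pi_t/|\pi_t|$. This direction lies in $\ker D$, so the residual in $G_{S_t}$ is $O(\varepsilon)$. Lemma 2(ii) removes it by a correction of size $O(\varepsilon)$.

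The result is an admissible sequence from $x_t$ to $x_{t+N}$ whose cost is at most
$$q_t-q_{t+N}-\sqrt\varepsilon\,|\pi_t|+C\varepsilon.$$
By (4), $|\pi_t|\le C\sqrt\varepsilon$. Use this estimate for $t<\lceil\Gamma\log(1/\varepsilon)\rceil$, and use (10), (7), and (8) for the remaining $t$. We obtain
$$\sum_t|\pi_t|^2\le C\varepsilon\log(1/\varepsilon).\tag{11}$$

*Step 2: one global multiplier.* The constraints common to $S_t$ and $S_{t+1}$ are exactly those of $O=[t+1,t+N]$. The variables $v_O$ are free in both windows and occur only in these constraints. Subtracting the corresponding rows of $\pi_t$ and $\pi_{t+1}$ gives
$$D_O^\top\big(\lambda^t|_O-\lambda^{t+1}|_O\big)=\pi_t|_O-\pi_{t+1}|_O.$$
The segment $O$ has length $N-1$. By Lemma 2(i), the two multipliers therefore differ on $O$ by at most $C(|\pi_t|+|\pi_{t+1}|)$.

Each equation in $G$ belongs to a nonempty run of at most $N$ consecutive windows. Assign to it the multiplier from the last of these, and call the resulting sequence $\lambda(z)$. It lies in $\ell^2$ by (10). On $S_t$ it differs from $\lambda^t$ by at most $C\sum_{s=t}^{t+N}|\pi_s|$.

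Define $\mathcal L(v,\lambda)=J(z)+\langle\lambda,G(v)\rangle$. At $(v,\lambda(z))$ we have
$$\mathcal L=J(z),\qquad\nabla_\lambda\mathcal L=0,\qquad\nabla_{v_{S_t}}\mathcal L=\pi_t+D_{S_t}^\top\big(\lambda(z)|_{S_t}-\lambda^t\big).$$
Every variable is free in some window. Hence (11) yields
$$\|\nabla\mathcal L(v,\lambda(z))\|^2\le C\varepsilon\log(1/\varepsilon).\tag{12}$$

*Step 3: analyticity and criticality.* The functions $f,h$ extend holomorphically to a complex neighborhood of $\mathcal X\times\mathcal U$ on which $|f(w)|\le C|w|$ and $|h(w)|\le C|w|^2$. Put $\bar\lambda=\lambda(\bar z)$. On a complex $\ell^2$ ball about $(\bar v,\bar\lambda)$, the partial sums defining $\mathcal L$ are holomorphic, uniformly bounded, and pointwise convergent. Their limit is holomorphic, so $\mathcal L$ is real analytic near $(\bar v,\bar\lambda)$.

Each coordinate of $\lambda(z)$ is continuous in $z$, and (10) bounds the tails of $\lambda(z)$ by tails of $z$. Thus $\lambda(z)\to\bar\lambda$ in $\ell^2$ as $z\to\bar z$. Applying (12) along the given sequence shows that $\nabla\mathcal L(\bar v,\bar\lambda)=0$.

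*Step 4: the Hessian.* Remove the finitely many coordinates of the slacks and their multipliers. This affects neither the Fredholm property nor the index. The remaining Hessian at $(\bar v,\bar\lambda)$ is banded. Since $\bar w_t\to0$ and $\bar\lambda_t\to0$, it differs by a compact operator from
$$\mathcal K=\begin{pmatrix}H&D_\infty^*\\D_\infty&0\end{pmatrix}.$$
Here $H$ is the Hessian of $\frac12\sum_t w_t^\top\nabla^2h(0)w_t$, and $(D_\infty z)_t=x_{t+1}-Ax_t-Bu_t$. Both act on sequences with $x_0=0$.

The operator $H$ is coercive. The operator $D_\infty$ is onto. To see this, produce a residual $e$ at a single time $t$ by setting $x_{t+1}=e$ and then steering to zero in $N-1$ steps, linearly in $e$. Superposing these finitely supported responses gives a bounded right inverse.

It follows that $D_\infty H^{-1}D_\infty^*$ is coercive and that $\mathcal K$ is invertible. The Hessian is therefore Fredholm of index zero.

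The Łojasiewicz–Simon inequality and (12) now give
$$|J(z)-J(\bar z)|\le C\big(\varepsilon\log(1/\varepsilon)\big)^{1/(2\theta)}.$$
Since $\theta<1$, any $\alpha\in(1/2,\,1/(2\theta))$ proves (9). ∎

**Assumption 4 (Regular Limits).** Every $\ell^2$ accumulation point of the trajectories executed by $\mathrm R$ is regular.

By Theorem 2, these points have cost $c_\infty$. It therefore suffices that every trajectory of cost at most $\min\{c^*,J^*\}$ be regular.

**Theorem 3 (Summable Refinement).** *Under Assumptions 1–4, there is $\eta>0$ such that*
$$c_{\mathrm R,k}-c_\infty=O(k^{-1-\eta}).$$

*Proof.* Call the executions of $\mathrm R$ with tolerance $\varepsilon_\nu=2^{-\nu}$ *phase $\nu$*. An execution that does not stall costs at least $\varepsilon_\nu$ less than every earlier one. Each phase therefore ends, and its last trajectory $y^\nu$ is $\varepsilon_\nu$-stationary. Put $r_\nu=J(y^\nu)-c_\infty$.

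Every subsequence of $(y^\nu)$ has a coordinatewise convergent subsequence, since $\mathcal X\times\mathcal U$ is compact. By (7) and (8), this convergence holds in $\ell^2$. The set of accumulation points of $(y^\nu)$ is thus compact, and the distance from $y^\nu$ to it tends to zero.

Each accumulation point is regular and has cost $c_\infty$. Cover the set by finitely many neighborhoods from Lemma 4. Taking the smallest exponent and enlarging $C$ gives
$$r_\nu\le C\varepsilon_\nu^\alpha\quad\text{for all }\nu,\qquad\text{with }\alpha\in(1/2,1).$$

Phase $\nu+1$ contains at most $1+r_\nu/\varepsilon_{\nu+1}\le C\varepsilon_\nu^{\alpha-1}$ executions. These bounds grow geometrically in $\nu$. If the $k$-th execution of $\mathrm R$ lies in phase $\nu+1$, we therefore have $k\le C\varepsilon_\nu^{\alpha-1}$, and
$$c_{\mathrm R,k}-c_\infty\le r_\nu\le Ck^{-\alpha/(1-\alpha)}.$$
The exponent exceeds $1$ because $\alpha>1/2$. ∎

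**Theorem 4 (Arbitrarily Slow Regret Growth).** *Let $g\ge0$ be nondecreasing with $g(j)\to\infty$. Run Algorithm 1 under Assumptions 1 and 2, with either terminal design and any classifier.*

*(i) If $\sum_k(c_{m,k}-c^*)<\infty$ for at least one mode $m$, then*
$$R_T(c^*)\le g(T)+C\qquad\text{for all }T.$$

*(ii) If instead Assumptions 3 and 4 hold, then*
$$R_T\big(\min\{c^*,J^*\}\big)\le R_T(c_\infty)\le g(T)+C\qquad\text{for all }T.$$

*In both cases $C$ is finite and independent of $T$. The algorithm need not know which case applies.*

*Proof.* For (i), apply Lemma 1(ii) with $a^\circ=m$ and $c=c^*$. For (ii), Theorem 3 gives $\sum_k(c_{\mathrm R,k}-c_\infty)<\infty$, so Lemma 1(ii) applies with $a^\circ=\mathrm R$ and $c=c_\infty$. The first inequality in (ii) follows from Theorem 2. ∎

In (ii), the mode-specific controllers may converge arbitrarily slowly. The refining controller reaches a cost at least as low at a summable rate, and the budget limits what the other arms can lose.

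**Corollary 1 (Regret Against the Global Optimum).** *Suppose Assumptions 1–3 hold and every minimizer of $J$ on $\mathcal Z$ is regular. Suppose also that some minimizer and some member of $\mathcal D_0$ lie in the same connected component of the set of regular trajectories. Then*
$$R_T\big(\min\nolimits_{\mathcal Z}J\big)\le g(T)+C\qquad\text{for all }T.$$

*Proof.* Theorem 2 gives $c_\infty=\min_{\mathcal Z}J$. All accumulation points in Assumption 4 are then minimizers, so that assumption holds. Apply Theorem 4(ii). ∎

## VI. Examples and Lower Bounds

### A. Setup

The scalar examples share the data $N=2$, $x_S=30$, $\mathcal U=[-2,2]$, and
$$\mathcal X=[-1,1]\cup[10,11]\cup[20,21]\cup\{30\}.$$
This set is defined by $(x^2-1)(x-10)(x-11)(x-20)(x-21)(x-30)^2\le0$. For polynomials $F$ and $\varphi$, the dynamics and costs are as follows, with $a,b\in[0,1]$.

| State $x$ | $f(x,u)$ | $h(x,u)$ |
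|---|---|---|
| $30$ | $20+u$ | $1$ |
| $20+a$ | $10+F(a,u)$ | $1+\varphi(a,F(a,u))$ |
| $10+b$ | $u$ | $1$ |
| $x\in[-1,1]$ | $u$ | $x^2+u^2$ |

Assumptions 1 and 3 hold for the choices below. Every trajectory begins $30\to20+a\to10+b$ and costs at least $3+\varphi(a,b)$, with equality if it then moves to $0$ and stays there. The initial trajectories do so.

At time $0$, LMPC minimizes $\varphi$ over the feasible pairs $(a,b)$ with $10+b$ stored. At time $1$, it minimizes $\varphi$ over the feasible $b$.

### B. Reaching the Global Optimum

Take $F=u$ and $\varphi=1-ab+2(a-b)^2$, with one mode initialized at $a=b=0$. Since $\varphi(a,0)=1+2a^2$ and $\varphi(0,b)=1+2b^2$, the scheme of [1] pays $c^*=4$ forever. The optimum is $3$, attained at $a=b=1$.

Here $\mathcal Z$ is convex. All its members are regular, because $\partial f/\partial u=1$, the input bounds are inactive, and active state constraints after time $0$ have nonzero derivative. By Corollary 1, the regret against the optimum falls from $T$ to at most $g(T)+C$.

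For an obstacle-avoidance example, take $x_{t+1}=x_t+u_t$ in the plane. Let $\mathcal X$ be a closed disc minus finitely many open ellipses, whose closures are disjoint, lie in the interior of the disc, and avoid the origin. Let $\mathcal U$ be a disc of radius greater than $\operatorname{diam}\mathcal X$, with both discs centered at the origin. All trajectories are regular for the same reasons as above.

The set $\mathcal Z$ is connected: contract the tail of a trajectory to the origin, then move its finitely many remaining states after time $0$ there along paths in $\mathcal X$. A minimizer exists by compactness and Fatou's lemma. Corollary 1 thus applies for every $N\ge2$, every initial trajectory, and every cost satisfying Assumptions 1 and 3, convex or not.

### C. Limits on Further Improvement

A designer who solves the whole problem offline has no regret, so a lower bound must specify how the model is accessed.

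An **$N$-step scheme** is shown, at each time, all admissible $N$-step sequences from the current state to a stored state or the target, together with their stage costs. It must apply the first input of one of them. It may use $\mathcal D_0$, the mode labels, its past observations, and randomization, but no other information about the system. Algorithm 1 and both designs of [1] are $N$-step schemes.

**Theorem 5 (Lower Bounds).** *Let $N=2$.*

*(i) For every integer $d\ge3$, there is an instance satisfying Assumptions 1–3 on which every $N$-step scheme has $R_T(c^*)\ge C_d\,T^{1-1/(d-1)}$, with $C_d>0$.*

*(ii) For every $N$-step scheme, there is a two-mode instance satisfying all hypotheses of [1, Theorem 4] on which $R_T(c^*)\to\infty$ with positive probability.*

*Here $c^*$ is the benchmark of the hard design with consistent classification.*

*Proof.* For $d\ge1$, take $F=a+a^du/(4d)$ and $\varphi=a+b$, with one mode initialized at $a=b=1$. A pair $(a,b)\in[0,1]^2$ is feasible exactly when $|b-a|\le a^d/(2d)$. Both maps $a\mapsto a\pm a^d/(2d)$ are increasing on $[0,1]$. LMPC therefore generates
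$$a_k+\frac{a_k^d}{2d}=b_{k-1},\qquad b_k=b_{k-1}-\frac{a_k^d}{d},\qquad b_0=1.\tag{13}$$
Since $\frac23b_{k-1}\le a_k\le b_{k-1}$, both sequences tend to zero, and the limiting cost is $3$.

*(i)* We claim that the $j$-th execution of any scheme has $b\ge b_j$. By induction, all stored values are at least $b_{j-1}$. The first input must belong to a sequence that reaches one of them, so $a\ge a_j$, and hence $b\ge b_j$.

From $b_k\ge b_{k-1}(1-b_{k-1}^{d-1}/d)$ we get $b_k^{1-d}\le b_{k-1}^{1-d}+C$. Thus $b_k$ is at least a positive constant times $k^{-1/(d-1)}$. Since $R_T(3)\ge\sum_{j\le T}b_j$, the claim follows.

*(ii)* We first describe how to add a *tunnel* of length $\ell\ge2$ and cost $\omega>0$ from a state $x'$ to a state $x''$. Choose points $y_1,\dots,y_{\ell-1},y_\infty$ at distance more than $2$ from each other and from $\mathcal X\cup f(\mathcal X\times\mathcal U)$. Add $y_1,\dots,y_{\ell-1}$ to the state set, and add an isolated input $u^\circ$. With $y_\ell=x''$, define, for old states $x$ and old inputs $u$,
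$$f(x,u^\circ)=y_1+\min\{1,|x-x'|\},\qquad f(y_i,u^\circ)=y_{i+1},\qquad f(y_i,u)=y_\infty.$$
Set $h=\omega/\ell$ on all new pairs, and extend $f$ continuously. Assumption 1 is preserved, and the only new admissible transitions are $x'\to y_1\to\dots\to x''$.

Let $\mathcal I_0$ be the instance with $d=1$, together with a tunnel of length $3$ and cost $1$ from $30$ to $0$. Mode 2 consists of the trajectories through this tunnel and is initialized with the one of cost $1$. All other trajectories belong to mode 1.

Neither mode can reach its own stored states by starting along the other's route, so classification is consistent. Mode 2 always costs $1$. By (13), mode 1 has $b_k=3^{-k}$ and cost $3+3^{1-k}$. All hypotheses of [1, Theorem 4] hold, with $c^*=1$.

For $k\ge1$, put $\xi_k=10+3^{-k}$. Obtain $\mathcal I_k$ from $\mathcal I_0$ by adding two tunnels, each of length $2$ and cost $1/4$, from $30$ to $\xi_k$ and from $\xi_k$ to $0$. A two-step sequence between states of $\mathcal I_0$ can use a new tunnel only if it starts or ends at $\xi_k$. Hence $\mathcal I_0$ and $\mathcal I_k$ give identical observations until $\xi_k$ is first visited.

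In $\mathcal I_k$, mode 2 still costs $1$. Mode 1 visits $\xi_k$ in its $k$-th execution, takes the exit tunnel, and costs $1/2$ in every later execution. So $\mathcal I_k$ also satisfies the hypotheses, with $c^*=1/2$.

Now run the given scheme on $\mathcal I_0$. Suppose that, for some $k$, it never visits $\xi_k$ with positive probability. With the same random choices, it has the same run on $\mathcal I_k$ on that event. Every execution then costs at least $1$, so $R_T(1/2)\ge T/2$.

Otherwise, almost surely the scheme visits every $\xi_k$ in $\mathcal I_0$. An execution visits at most one of these states, and costs at least $3$ if it does. Every other execution costs at least $1$. Hence $R_T(1)\to\infty$ almost surely. ∎

Part (i) shows that Assumption 4 cannot be deleted from Theorem 4(ii). Part (ii) shows that no $N$-step scheme satisfies Theorem 4(i) with a bounded $g$.

## VII. Conclusion

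Under the assumptions of [1, Theorem 4], logarithmic regret can be replaced by any prescribed divergent growth, while bounded regret is impossible for $N$-step schemes. For analytic problems with a nondegenerate target and regular limit trajectories, the same bound needs no summability assumption. It then holds against the best cost in every regular component that contains an initial trajectory.

The probing step is exhaustive, so the additive constant may be very large. Estimating it, and deciding whether bounded regret is possible within the regular analytic class, are left open.
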